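\documentclass[twocolumn]{autart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\let\theoremstyle\relax
\usepackage{amsthm,amssymb}
\usepackage[sort&compress,numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Hm}{\mathrm{H}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Rank-One Structured Singular Value Formula for Repeated Complex Full-Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the formula of Mushtaq, Seiler and Hemati for the structured singular value (SSV) of a rank-one complex matrix under repeated complex full-block uncertainty.
Their proof rests on von Neumann's trace inequality.
Here the singularity condition is written as one linear equation in scalars, with nonnegative coefficients, and the SSV is read off as the sum of those coefficients.
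The only estimates needed are the triangle and Cauchy--Schwarz inequalities.
The argument is the classical one for the duality of the spectral and nuclear norms, applied directly to the SSV problem.
It also covers rectangular blocks and, when the SSV is nonzero, identifies every worst-case uncertainty.
A small example illustrates the steps.
\end{abstract}
\end{frontmatter}

\section{Introduction}
This note concerns the structured singular value (SSV) \cite{packard} of a rank-one complex matrix in feedback with a block-diagonal uncertainty.
Explicit rank-one solutions for repeated scalars and non-repeated complex full-blocks are given in \cite{young,chen}.
Motivated by models of fluid flows \cite{liu,algorithms}, Mushtaq, Seiler and Hemati \cite{msh} solved the case of repeated complex full-blocks.
They express the SSV as a sum of singular values.
Their proof has three parts: a determinant identity, a lower bound from an explicit uncertainty, and an upper bound from von Neumann's trace inequality \cite{vonneumann}.
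It is the only proof of the general formula that we know in the literature.
Pal and Tomar \cite[Lemma 2.4]{pal} recently gave an elementary proof of the special case of non-repeated complex scalars.

We show that the general case needs no more than that scalar argument, once suitable orthonormal bases are chosen.
The formula of \cite{msh} is stated as Theorem \ref{thm:main} and is proved for any number, size and multiplicity of blocks.
The proof uses no trace inequality, determinant identity or duality theorem.

The contribution is a shorter route, and its ingredients are known.
The matrices $Z_i$, the trace expression in which they appear, and the minimizing uncertainty are all from \cite{msh}.
A construction like that of the minimizer also occurs in the power iteration of \cite{algorithms}.
Bounding a trace term by term along singular vectors is the standard elementary way to show that the spectral and nuclear norms are dual.
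Section \ref{sec:results} works through an example and compares the arguments.

\section{Background: Structured Singular Value}
Fix positive integers $k_i$ and $r_i$ for $i=1,\ldots,n$, and let $m=\sum_i r_ik_i$.
The uncertainty set $\mathbf{\Delta}\subset\mathbb{C}^{m\times m}$ consists of the matrices
\begin{equation}
\Delta=\mathrm{diag}(I_{r_1}\otimes\Delta_1,\ldots,I_{r_n}\otimes\Delta_n)
\label{eq:structure}
\end{equation}
with $\Delta_i\in\mathbb{C}^{k_i\times k_i}$.
Thus $\Delta$ has $r_i$ copies of $\Delta_i$ on its diagonal.
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, so that $\|\Delta\|=\max_i\|\Delta_i\|$.
The SSV of $M\in\mathbb{C}^{m\times m}$ is defined by \cite{packard}
\begin{equation}
\frac{1}{\mu(M)}=\min_{\Delta\in\mathbf{\Delta}}\left\{\|\Delta\| : I_m-M\Delta\text{ is singular}\right\},
\label{eq:ssv}
\end{equation}
with $\mu(M)=0$ when no $\Delta\in\mathbf{\Delta}$ is feasible.

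We use the singular value decomposition (SVD) in the following form.
Every $Z\in\mathbb{C}^{k\times k}$ can be written as $\sum_{j=1}^k\sigma_j(Z)\,x_jy_j^{\Hm}$, where $\sigma_j(Z)\ge0$ are its singular values and $\{x_j\}$, $\{y_j\}$ are orthonormal bases of $\mathbb{C}^k$.

\section{Repeated Complex Full-Blocks (Main Result)}
Let $M=uv^{\Hm}$.
Denote by $u_{i,\ell},v_{i,\ell}\in\mathbb{C}^{k_i}$ the segments of $u$ and $v$ at the position of the $\ell^{\mathrm{th}}$ copy of $\Delta_i$ in \eqref{eq:structure}.
Following \cite{msh}, set
\begin{equation}
Z_i=\sum_{\ell=1}^{r_i}u_{i,\ell}v_{i,\ell}^{\Hm}.
\label{eq:Z}
\end{equation}
In words, $Z_i$ is the sum of the diagonal blocks of $M$ at the positions where $\Delta_i$ occurs.

\begin{theorem}[Mushtaq, Seiler and Hemati]
\label{thm:main}
For the structure \eqref{eq:structure} and any $u,v\in\mathbb{C}^m$, the matrix $M=uv^{\Hm}$ satisfies
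\begin{equation}
\mu(M)=c:=\sum_{i=1}^n\sum_{j=1}^{k_i}\sigma_j(Z_i).
\label{eq:formula}
\end{equation}
\end{theorem}

\begin{proof}
Take SVDs $Z_i=\sum_j\sigma_{ij}x_{ij}y_{ij}^{\Hm}$, and let $\Delta\in\mathbf{\Delta}$.
The matrix $M\Delta$ has rank at most one, so its eigenvalues are $0,\ldots,0$ and its trace.
Its diagonal blocks are $u_{i,\ell}v_{i,\ell}^{\Hm}\Delta_i$.
Hence $I_m-M\Delta$ is singular if and only if
\begin{equation}
1=\sum_i\Tr(Z_i\Delta_i)=\sum_{i,j}\sigma_{ij}\,\bigl(y_{ij}^{\Hm}\Delta_ix_{ij}\bigr).
\label{eq:key}
\end{equation}
Each scalar $y_{ij}^{\Hm}\Delta_ix_{ij}$ has modulus at most $\|\Delta\|$, so \eqref{eq:key} forces $1\le c\|\Delta\|$.
If $c=0$, this is impossible and $\mu(M)=0$.
If $c>0$, the blocks $\Delta_i=\frac1c\sum_jy_{ij}x_{ij}^{\Hm}$ have norm $1/c$ and make each of these scalars equal to $1/c$, so they solve \eqref{eq:key}.
The minimum in \eqref{eq:ssv} is therefore $1/c$.
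\end{proof}

The following two remarks are by-products of \eqref{eq:key} and are not needed for the theorem.

\begin{remark}
The same proof applies to rectangular blocks $\Delta_i\in\mathbb{C}^{p_i\times q_i}$, a case that is noted in \cite{msh} and used in its flow example.
Here $u_{i,\ell}\in\mathbb{C}^{q_i}$, $v_{i,\ell}\in\mathbb{C}^{p_i}$ and $m=\sum_ir_iq_i$.
The index $j$ runs up to $\min(p_i,q_i)$, and the singular vectors form orthonormal families in place of bases.
\end{remark}

\begin{remark}
\label{rem:all}
Let $c>0$, and let $\Delta\in\mathbf{\Delta}$ have norm $1/c$.
Then $I_m-M\Delta$ is singular if and only if
\begin{equation}
\Delta_ix_{ij}=y_{ij}/c\quad\text{whenever }\sigma_{ij}>0.
\label{eq:all}
\end{equation}
Indeed, \eqref{eq:all} implies \eqref{eq:key}.
Conversely, \eqref{eq:key} says that $1/c$ is the average, with weights $\sigma_{ij}/c$, of scalars of modulus at most $1/c$.
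Every scalar with positive weight must then equal $1/c$.
Since $\|\Delta_ix_{ij}\|\le1/c$, the equality case of the Cauchy--Schwarz inequality gives \eqref{eq:all}.
In particular, the minimizer in \eqref{eq:ssv} is unique if every $Z_i$ is invertible.
\end{remark}

\section{Results}
\label{sec:results}
We first follow the proof on an example that can be checked by hand.
We then compare it with the other routes to \eqref{eq:formula}.

\subsection{Example}
Take one $2\times2$ block repeated twice, with $u=[3,4,0,5]^{\mathrm T}$ and $v=[1,0,0,1]^{\mathrm T}$.
Then
\begin{equation*}
Z_1=\begin{bmatrix}3&0\\4&5\end{bmatrix}
=3\sqrt5\,x_{11}y_{11}^{\Hm}+\sqrt5\,x_{12}y_{12}^{\Hm},
\end{equation*}
where
\begin{align*}
x_{11}&=\tfrac{1}{\sqrt{10}}[1,3]^{\mathrm T}, & x_{12}&=\tfrac{1}{\sqrt{10}}[3,-1]^{\mathrm T},\\
y_{11}&=\tfrac{1}{\sqrt{2}}[1,1]^{\mathrm T}, & y_{12}&=\tfrac{1}{\sqrt{2}}[1,-1]^{\mathrm T}.
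\end{align*}
With $\delta_j=y_{1j}^{\Hm}\Delta_1x_{1j}$, condition \eqref{eq:key} becomes $3\sqrt5\,\delta_1+\sqrt5\,\delta_2=1$.
Adding the coefficients gives $\mu(M)=4\sqrt5$.
By Remark \ref{rem:all}, the unique worst-case block is
\begin{equation*}
\Delta_1=\frac1{20}\begin{bmatrix}2&1\\-1&2\end{bmatrix}.
\end{equation*}
As a check, $\|\Delta_1\|=1/(4\sqrt5)$ and $M(I_2\otimes\Delta_1)u=u$.

\subsection{Discussion}
The upper bound in \cite{msh} invokes von Neumann's inequality,
\begin{equation*}
|\Tr(Z_i\Delta_i)|\le\sum_j\sigma_j(Z_i)\,\sigma_j(\Delta_i),
\end{equation*}
in which both lists of singular values are in decreasing order.
This is the deepest step of that proof.
The usual derivation \cite{mirsky} decomposes both matrices and then applies a rearrangement inequality for doubly stochastic matrices.
That work serves to pair the two ordered lists.
The SSV problem has no use for the pairing, since it constrains only the largest singular value of $\Delta$.
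Accordingly, the proof above never decomposes $\Delta_i$ and never orders the singular values.
It also replaces the determinant calculation of \cite{msh} by inspection of the diagonal of $M\Delta$, and obtains both bounds from the single equation \eqref{eq:key}.
The case $c=0$, which can occur for $M\ne0$, is included.

One could instead shorten the proof in \cite{msh} by quoting the duality
\begin{equation}
\max_{\|X\|\le1}|\Tr(ZX)|=\sum_j\sigma_j(Z).
\label{eq:dual}
\end{equation}
See \cite[Chapter IV]{bhatia}, or \cite[Proposition 2.1]{recht} for a proof of the real case by semidefinite programming.
This would only move the work elsewhere, because \eqref{eq:dual} is itself an instance of Theorem \ref{thm:main}.
To see this, take $n=1$ and $r_1=k_1$, let $u_{1,\ell}$ be the columns of $Z$, and let $v_{1,\ell}$ be the standard basis vectors.
Then $Z_1=Z$, and rescaling $\Delta_1$ in \eqref{eq:key} shows that $\mu(M)$ is the left side of \eqref{eq:dual}.
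Every proof of the theorem therefore also yields \eqref{eq:dual}.
The proof above consists of the classical elementary argument for \eqref{eq:dual}, written out in full, and two sentences about $M\Delta$.

\section{Conclusion}
For a rank-one matrix and repeated complex full-blocks, the singularity condition is one linear equation in the diagonal entries of the blocks, taken in the singular-vector bases of the matrices $Z_i$.
The formula of \cite{msh} follows from this equation exactly as it does for non-repeated scalars, without von Neumann's inequality.
The argument is specific to rank one, since at higher rank the trace of $M\Delta$ no longer determines its eigenvalues.

\end{document}
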